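\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\step}[1]{\par\medskip\noindent{\em #1}}

\begin{document}

\title{\bf Small Graver Bases and\\ Robust Integer Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that an integer matrix whose Graver basis has at most $N$ elements has
branch-width $O(\log^7N)$, whatever its dimensions and entries. Consequently, with the
Graver basis given and unary data, robust integer programming with a fixed number of
scenarios is solvable in quasi-polynomial time. So are counting and nonconvex separable
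optimization, and for the latter polynomial time is impossible under the Exponential
Time Hypothesis. We also show that perfect matching has no compact integer formulation
with a small Graver basis.
\end{abstract}

\section{Introduction}

A large part of the theory of integer programming in variable dimension rests on a
single assumption. The feasible set is
\begin{equation}\label{Set}
X\ :=\ \{x\in\Z^n\ :\ Ax=b,\ l\leq x\leq u\}
\end{equation}
for an integer $m\times n$ matrix $A$, and the input includes the {\em Graver basis}
$\G(A)$, whose definition is recalled in Section 2. Separable convex functions can then
be minimized over $X$ in polynomial time \cite{HOW,Onn}. Under the same assumption,
Onn \cite{Robust} studied the {\em robust} problem
$$\min_{x\in X}\max_{c\in C}cx\ ,$$
where $C\subset\Z^n$ is a set of cost scenarios. He showed that it is polynomial when
$C$ is a box, and NP-hard when $C$ is a list of $k$ vectors, already for $k=2$.
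The reduction is from the partition problem and uses exponentially large numbers.
It leaves open whether a fixed number of scenarios is hard when the numbers are small.

Behind this lies a more basic question: which matrices have small Graver bases?
The standard examples, the $n$-fold products of a fixed bimatrix \cite{DHOW}, have a
block structure that permits dynamic programming. For a general matrix with a small
Graver basis we know of no earlier structural result. Our main theorem says that a
structure suitable for dynamic programming is always present.

For a set $S$ of columns of $A$, with complement $\bar S$, let
$$\lambda(S)\ :=\ \operatorname{rank}A_S+\operatorname{rank}A_{\bar S}
-\operatorname{rank}A\ .$$
A {\em branch-decomposition} of $A$ is a tree whose leaves are the columns and whose
other nodes have degree three. Each edge splits the columns into two sets $S,\bar S$,
and the {\em width} of the tree is the largest resulting $\lambda(S)$.
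The {\em branch-width} of $A$ is the least possible width.
A {\em circuit} of $A$ is a minimal dependent set of columns.

\begin{theorem}\label{Main}
A matrix over any field with at most $N\geq2$ circuits has branch-width $O(\log^7N)$.
In particular, so does every integer matrix $A$ with $|\G(A)|\leq N$.
\end{theorem}

The implied constant is absolute, and an example in Section 3 shows that order
$\log N$ is necessary. For the robust problem we obtain the following. Here {\em unary}
means that $A$, $\G(A)$ and $C$ are written in unary. The vectors $b,l,u$ are always in
binary, and $L$ is the length of the input.

\begin{theorem}\label{Robust}
With $\G(A)$ in the input, the problem $\min_X\max_C$ over a list $C$ of $k$ cost
vectors has the following complexity:
\begin{center}
\begin{tabular}{|c|cc|}
\hline
 & fixed $k\geq2$ & variable $k$\\
\hline
unary & time $2^{O(\log^8L)}$ & NP-hard\\
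binary & NP-hard & NP-hard\\
\hline
\end{tabular}
\end{center}
\end{theorem}

The new entry is the algorithm. It shows that for fixed $k$ the problem is not strongly
NP-hard, unless all of NP is solvable in quasi-polynomial time.

We remark on related work. Bria\'nski et al.\ \cite{BKKPS} characterized the matrices
whose Graver elements have bounded {\em norm}, in terms of tree-depth. This does not
cover Graver bases of small {\em cardinality}, whose elements can have large entries and
large supports. For incidence matrices of digraphs, a polylogarithmic bound in
Theorem \ref{Main} follows from the polynomial grid theorem \cite{CC2}. The grid theorem
for matroids in \cite{GGW} is for a fixed finite field and gives no polynomial bound.
Our proof does not construct a grid. Like Chekuri and Chuzhoy \cite{CC1}, we combine a
bound on how two linkages intertwine with the cut-matching game of \cite{KRV}, which we
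analyze by an entropy potential in the spirit of \cite{KKOV}. Intertwining in matroids
was studied through nested separations by Huynh and van Zwam \cite{HZ}. The main new
ingredient here is a nearly linear intertwining bound for matrices with few circuits.

Section 2 proves Theorem \ref{Main}. Section 3 derives Theorem \ref{Robust} and gives
applications to counting, nonconvex optimization and extended formulations.

\section{Proof}

For $x,y\in\Z^n$ write $x\sqsubseteq y$ if each $x_i$ lies between $0$ and $y_i$.
The {\em Graver basis} $\G(A)$ consists of the nonzero integer vectors in $\ker A$ that
are minimal under $\sqsubseteq$. Each circuit is the support of a primitive integer
vector in $\ker A$, and this vector belongs to $\G(A)$. So it suffices to prove the
first statement of Theorem \ref{Main}. The notation in the rest of this section is
independent of (\ref{Set}), and logarithms are to base $2$.

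We work with a subspace $K\subseteq\F^E$, to be thought of as the kernel of the matrix.
Its circuits are the minimal supports of its nonzero vectors. Let $K[S]$ be the space of
vectors of $K$ supported in $S$, so that
$$\lambda_K(S)\ =\ \dim K-\dim K[S]-\dim K[E\setminus S]\ .$$
To {\em delete} $e\in E$ is to pass to $K[E-e]$, and to {\em contract} $e$ is to project
away coordinate $e$. Either operation {\em removes} $e$, and a {\em minor} is the result
of a sequence of removals. The following facts are standard \cite{Oxley}. A minor has no
more circuits than $K$. The function $\lambda_K$ is symmetric and submodular.
If $K'$ is obtained by removing $e$, and $Z\subseteq E-e$, then
\begin{equation}\label{One}
\lambda_K(Z),\ \lambda_K(Z+e)\ \in\ \{\lambda_{K'}(Z),\ \lambda_{K'}(Z)+1\}\ .
\end{equation}
In particular, a removal lowers the branch-width by at most one.

Given $T\subseteq E$ and $Q\subseteq E\setminus T$, let $K_Q\subseteq\F^T$ be the minor
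obtained by contracting $Q$ and deleting the rest of $E\setminus T$. For $S\subseteq T$
let $\kappa_K(S):=\min\{\lambda_K(Z):Z\cap T=S\}$. We use three known theorems.
\begin{itemize}
\item {\em Tutte's linking theorem} \cite{Tutte}: $\kappa_K(S)=\max_Q\lambda_{K_Q}(S)$.
\item {\em Oum and Seymour} \cite{OS}: if $K$ has branch-width greater than $\tau$, then
there is a set $T$ of size $\tau$ with $\kappa_K(S)\geq\min\{|S|,|T\setminus S|\}$ for
all $S\subseteq T$.
\item {\em Seymour}, see \cite[Section 5.4]{DKO}: if a longest circuit of a connected
matroid is contracted, then all circuits of the resulting matroid are shorter than it.
\end{itemize}

Throughout, $\Lambda\geq16$ is an integer. We first show that few circuits force the
branch-width to be sublinear in $|E|$. The rest of the proof turns large branch-width
into a minor that violates this bound.

\begin{lemma}\label{Sublinear}
If $K\subseteq\F^E$ has at most $2^\Lambda$ circuits, then it has branch-width
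$O((\Lambda|E|)^{2/3})$.
\end{lemma}

\begin{proof}
Branch-width is the maximum of the branch-widths of the connected components. So by
Seymour's theorem and induction, it is at most $c+(c-1)+\dots+1\leq c^2$ when no circuit
has more than $c$ elements. In any family of circuits longer than $c$, some element lies
in at least a fraction $c/|E|$ of them. Hence all such circuits can be destroyed by
greedily deleting at most $\Lambda|E|/c+1$ elements.
Take $c:=\lceil(\Lambda|E|)^{1/3}\rceil$.
\end{proof}

Next comes the central lemma. A {\em word} of length $\nu$ over a vector space $V$
consists of a partition $\{1,\dots,\nu\}=U\cup F$, a vector $w_i\in V$ for each
$i\in U$, and a linear form $\varphi_j$ on $V$ for each $j\in F$.
Put $z_{ji}:=\varphi_j(w_i)$ if $i<j$, and $z_{ji}:=0$ otherwise.
A {\em run} on an interval $J=(s,t]$ of positions is a pair
$(v,x)\in V\times\F^{U\cap J}$. It {\em starts} at $v$, adds $x_iw_i$ at position $i$,
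and {\em ends} at $v+\sum_ix_iw_i$. Its {\em readings} are
$$y_j\ :=\ \varphi_j(v)+\sum_{i\in U\cap J}z_{ji}x_i\ ,\qquad j\in F\cap J\ .$$
A run is {\em silent} if all its readings vanish. It is {\em basic} if the submatrix of
$(z_{ji})$ with rows $\{j\in F\cap J:y_j=0\}$ and columns $\supp(x)$ has independent
columns. Runs are on $(0,\nu]$ unless we say otherwise.

The run $(v,0)$ is basic, and only finitely many basic runs start at $v$. If
$F'\subseteq F\cap J$ and $U'\subseteq U\cap J$ index a nonsingular submatrix, then the
unique run from $v$ with $\supp(x)\subseteq U'$ and zero readings on $F'$ is basic.
A basic run on $(s,t]$, followed by a basic run on $(t,\nu]$ from its end, is basic,
since the relevant submatrix is block triangular.

\begin{lemma}\label{Word}
Let $\dim V=\kappa\leq\Lambda^7$. Suppose that a word over $V$ satisfies:
\begin{enumerate}
\item[\rm(a)] the readings are linearly independent as functions on $V\times\F^U$;
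\item[\rm(b)] the silent runs form a space of dimension at most $2\kappa$;
\item[\rm(c)] for every $i\in U$, some silent run has $x_i\neq0$;
\item[\rm(d)] $V$ has a basis each of whose members starts at most $2^\Lambda$ basic runs.
\end{enumerate}
Then its length is $\nu=O(\kappa\Lambda^2)$.
\end{lemma}

\begin{proof}
Assume $\nu\geq2$. The idea is that the number of basic runs from a basis vector can
double only $\Lambda$ times, and that the word is very rigid where no doubling occurs.

\step{Step 1: Levels.}
Let $N_t(v)\geq1$ be the number of basic runs on $(t,\nu]$ from $v$, and let
$h_t(v):=\lfloor\log N_t(v)\rfloor$. Let $\Psi_t$ be the minimum of $\sum_{b\in B}h_t(b)$
over all bases $B$ of $V$. These quantities are nonincreasing in $t$, with
$\Psi_0\leq\kappa\Lambda$ and $\Psi_\nu=0$.

For each interval $J=(s,t]$ put $g(J):=\Psi_s-\Psi_t$ and make the following choices.
Let $B$ be a basis attaining $\Psi_s$. Every $b\in B$ has $h_s(b)\leq\Lambda$, since it
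can be exchanged for some member of the basis in (d). Starting from $B$, repeatedly
exchange a basis member for a vector of smaller $h_t$, until reaching a basis $B'$ where
this is impossible. Then each $v\in V$ is spanned by those $b\in B'$ with
$h_t(b)\leq h_t(v)$. Let
$$O(J)\ :=\ \{a\in B\cap B'\ :\ h_s(a)=h_t(a)\}\ .$$
There were at most $\sum_{b\in B}h_t(b)-\Psi_t$ exchanges, and at most
$\Psi_s-\sum_{b\in B}h_t(b)$ members of $B$ have $h_t<h_s$.
Hence $|B\setminus O(J)|\leq g(J)$.

For $a\in O(J)$ let $V_a$ be the span of $\{b\in B':h_t(b)<h_t(a)\}$. Then
\begin{equation}\label{Drop}
\mbox{every basic run $(a,x)$ on $J$ with $x\neq0$ ends in $V_a$.}
\end{equation}
Indeed, if it ends at $v$, then $N_s(a)\geq N_t(a)+N_t(v)$. Since $h_s(a)=h_t(a)$,
this forces $h_t(v)<h_t(a)$.

\step{Step 2: A tree of intervals.}
Let $d:=\lceil\log_\Lambda\nu\rceil$. Form a tree of intervals with root $(0,\nu]$,
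in which each interval of depth less than $d$ is partitioned into at most $\Lambda$
children, and the intervals of depth $d$ are singletons. We regard different nodes as
different intervals. Call $j\in F\cap J$ {\em hidden} in $J$ if $\varphi_j$ vanishes on
$O(J)$. Assign each $j\in F$ to the highest interval containing it in which it is not
hidden, or to its leaf if there is none.

Let $F(J)$ be the set of positions assigned to $J$, and let $r(J)$ be the dimension of
the span of their forms. If $J$ has a parent $J^+$, then these positions are hidden in
$J^+$, so $r(J)\leq g(J^+)$. The values $g(J)$ sum to $\Psi_0$ at each depth. Therefore
\begin{equation}\label{Sums}
\sum_Jg(J)\leq(d+1)\kappa\Lambda\ ,\qquad
\sum_Jr(J)\leq\kappa+(d+1)\kappa\Lambda^2\ .
\end{equation}
In Steps 3--5 we fix an interval $J=(s,t]$ of the tree, with its bases $B,B'$.

\step{Step 3: Chains.}
For $j\in F(J)$ let $U_j:=\{i\in U\cap J:z_{ji}\neq0\}$. Suppose $i\in U_j$.
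Then $J$ is not a leaf, so $\varphi_j(a)\neq0$ for some $a\in O(J)$. The run from $a$
whose only nonzero coordinate is $x_i=-\varphi_j(a)/z_{ji}$ is basic. By (\ref{Drop}),
$$w_i\ \in\ c_ia+V_a\ ,\qquad c_i:=z_{ji}/\varphi_j(a)\neq0\ .$$
Thus $a$ is the unique member of largest $h_t$ in the expansion of $w_i$ in $B'$, and
$c_i$ is its coefficient. Both are determined by $i$. So whenever $U_j\neq\emptyset$,
the form $\varphi_j$ is nonzero on exactly one member $a(j)$ of $O(J)$. Scale it so that
$\varphi_j(a(j))=1$; this affects neither the hypotheses nor the choices made so far.
Now $z_{ji}=c_i$ for all $i\in U_j$.

If $a(j)\neq a(j')$, then $U_j$ and $U_{j'}$ are disjoint. If $a(j)=a(j')=a$, then one
contains the other. Otherwise take $i\in U_j\setminus U_{j'}$ and
$i'\in U_{j'}\setminus U_j$. The run from $a$ supported on $\{i,i'\}$ with $x_i=-1/c_i$
and $x_{i'}=-1/c_{i'}$ is basic and ends in $-a+V_a$, contrary to (\ref{Drop}).

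For each distinct nonempty set among the $U_j$, choose one {\em representative} $j$.
The representatives with a common $a(j)$ form a {\em chain}, ordered by inclusion of the
$U_j$. Let $j^-$ denote the predecessor of $j$ in its chain. Put
$D_j:=U_j\setminus U_{j^-}$, or $D_j:=U_j$ if $j$ is first. The sets $D_j$ are nonempty
and pairwise disjoint, and every $U_j$ is a union of some of them. Call $j\in F(J)$
{\em regular} if it is a representative with a predecessor and
$\varphi_j=\varphi_{j^-}$. Call it {\em irregular} otherwise.

\step{Step 4: At most $2r(J)+2\Lambda g(J)$ positions of $F(J)$ are irregular.}
For a run on the whole word and $j\in F(J)$ we have
\begin{equation}\label{Reading}
y_j\ =\ \varphi_j\Big(v+\sum_{i\leq s}x_iw_i\Big)+\sum_{i\in U_j}c_ix_i\ .
\end{equation}
These functions span a space of dimension at most $r(J)$ plus the number of
representatives. So by (a), at most $r(J)$ positions are not representatives. The first
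forms of the chains are linearly independent, as their values on $O(J)$ show, so there
are at most $r(J)$ chains.

For every remaining irregular $j$, the forms $\varphi_j$ and $\varphi_{j^-}$ agree on
$O(J)$, and so differ on some $b\in B\setminus O(J)$. It suffices to show that each $b$
serves at most $2\Lambda$ such $j$. Choose at least half of those it serves, forming a
set $\Gamma$ that contains no predecessor of one of its members.
For $\Gamma'\subseteq\Gamma$ let $F':=\Gamma'\cup\{j^-:j\in\Gamma\}$, and let $U'$
consist of one element of $D_j$ for each $j\in F'$. In the order of the chains, the
submatrix on $F'\times U'$ is triangular and nonsingular. It gives a basic run on $J$
from $b$ with zero readings on $F'$. For $j\in\Gamma\setminus\Gamma'$ the set $U'$
misses $D_j$, so
$$y_j\ =\ y_j-y_{j^-}\ =\ \varphi_j(b)-\varphi_{j^-}(b)\ \neq\ 0\ .$$
Different sets $\Gamma'$ therefore give different runs. Hence
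$2^{|\Gamma|}\leq N_s(b)<2^{\Lambda+1}$, and $|\Gamma|\leq\Lambda$.

\step{Step 5: Separation.}
Let $H_J$ be the bipartite graph between $U\cap J$ and the positions hidden in $J$, with
$i$ adjacent to $j$ when $z_{ji}\neq0$. We claim that no component of $H_J$ meets two of
the sets $D_j$ belonging to $J$.

Otherwise, take a shortest path $i_1,j_1,i_2,\dots,j_{e-1},i_e$ between two different
such sets, say $i_1\in D_p$ and $i_e\in D_q$. The path is induced, $e\geq2$, and its
inner vertices lie in no $D_j$ and hence in no $U_j$. If $i_e\in U_p$, then $q$ precedes
$p$ in a chain and $i_1\notin U_q$. So, reversing the path if necessary, we may assume
$i_e\notin U_p$.

The submatrix with rows $p,j_1,\dots,j_{e-1}$ and columns $i_1,\dots,i_e$ is nonzero
exactly on its diagonal and subdiagonal. Of the corresponding forms, only $\varphi_p$ is
nonzero on $a(p)$. Thus this submatrix gives a basic run from $a(p)$ in which
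$x_{i_1},\dots,x_{i_e}$ are all nonzero. Its leading submatrix of order $e-1$ gives the
same run with $x_{i_e}$ replaced by zero. By (\ref{Drop}) both runs end in $V_{a(p)}$,
so $w_{i_e}\in V_{a(p)}$. Since $w_{i_e}$ has a nonzero coefficient on $a(q)$, we get
$h_t(a(q))<h_t(a(p))$. In particular $a(p)\neq a(q)$, so $i_1\notin U_q$. The same
argument for the reversed path now gives the opposite inequality, a contradiction.

\step{Step 6: Counting dimensions.}
For regular $j$ let $\rho_j(x):=\sum_{i\in D_j}z_{ji}x_i$. By (\ref{Reading}),
$\rho_j(x)=y_j-y_{j^-}$ for every run $(v,x)$. Let $W_\ell\subseteq\F^U$ be the common
kernel of the $\rho_j$ with $j$ assigned at depth at least $\ell$. Then $W_d=\F^U$.
Each $W_\ell$ contains $x$ for every silent run $(v,x)$, so by (c) no coordinate
vanishes on $W_\ell$.

Fix $\ell<d$. Partition $U$ by the components of the graphs $H_J$ of depth $\ell$, and
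merge the classes that meet a common $D_j$ of depth $\ell$. By Step 5, each resulting
class meets at most one such $D_j$. A regular $j$ assigned below an interval $J$ of
depth $\ell$ is hidden in $J$, and $D_j$ consists of neighbors of $j$ in $H_J$. So every
$\rho_j$ of depth at least $\ell$ is supported in one class. Hence $W_{\ell+1}$ and
$W_\ell$ are direct sums over the classes. In passing from $W_{\ell+1}$ to $W_\ell$,
the dimension of each summand drops by at most one and remains positive.
Thus $\dim W_\ell\geq\frac12\dim W_{\ell+1}$, and so $\dim W_0\geq2^{-d}|U|$.

If $x\in W_0$ and the run $(0,x)$ has zero readings at all irregular positions, then it
is silent, by induction along the chains. By (b), Step 4 and (\ref{Sums}),
$$2^{-d}|U|\ \leq\ \dim W_0\ \leq\ 4\kappa+4(d+1)\kappa\Lambda^2\ .$$
Also $|F|\leq\kappa+|U|$ by (a). Together these give $\nu\leq11\cdot4^d\kappa\Lambda^2$.
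As $\Lambda\geq16$ we have $4^d\leq4\sqrt\nu$, so
$\sqrt\nu\leq44\kappa\Lambda^2\leq\Lambda^{11}$. Therefore $d\leq22$ and
$\nu=O(\kappa\Lambda^2)$.
\end{proof}

We deduce that a prescribed minor and a maximum linkage can be obtained by almost the
same deletions and contractions.

\begin{lemma}\label{Reroute}
Let $K$ have at most $2^\Lambda$ circuits, let $S\subseteq T\subseteq E$ with
$|T|\leq\Lambda^7$, and let $Q\subseteq E\setminus T$. Then there are
$Q',Y\subseteq E\setminus T$ with
$$K_{Q'}=K_Q\ ,\qquad\lambda_{K_Y}(S)=\kappa_K(S)\ ,\qquad
|Q'\triangle Y|=O(|T|\Lambda^2)\ .$$
\end{lemma}

\begin{proof}
Put $\kappa:=\kappa_K(S)\leq|T|$. By Tutte's theorem there are pairs $Q',Y$ satisfying
the two equations. Choose one with $|Q'\triangle Y|$ minimum. Contract $Q'\cap Y$ and
delete the elements outside $T\cup Q'\cup Y$. This preserves $\kappa$, so we may assume
that $E\setminus T$ is the disjoint union of $U:=Q'$ and $F:=Y$. By minimality, $U$ is
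the only set giving the minor $K_U$, and $F$ is the only set attaining $\kappa$.
In particular, deletion and contraction differ for each $e\in U\cup F$. So the unit
vector at $e$ is not in $K$, and coordinate $e$ does not vanish on $K$.
We build a word on $U\cup F$ to which Lemma \ref{Word} applies.

\step{The order.}
Call $Z$ {\em tight} if $Z\cap T=S$ and $\lambda_K(Z)=\kappa$. By submodularity, tight
sets are closed under union and intersection. Contracting an element of $U$, or deleting
an element of $F$, lowers $\kappa$, by Tutte's theorem and the uniqueness of $F$.
So by (\ref{One}), each $e\in U\cup F$ has a set $Z^e\not\ni e$ such that $Z^e$ and
$Z^e+e$ are both tight. A maximal chain of tight sets therefore goes from $S$ to
$S\cup U\cup F$. If $Z\subset Z'$ are consecutive in it and $e\in Z'\setminus Z$, then
$Z\cup(Z^e\cap Z')$ is tight with and without $e$, so $Z'=Z+e$. We can thus number
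$U\cup F$ as $1,\dots,\nu$ so that all the sets $Z_t:=S\cup\{1,\dots,t\}$,
$0\leq t\leq\nu$, are tight.

\step{The word.}
The space $R_t:=K[Z_t]+K[E\setminus Z_t]$ has codimension $\kappa$ in $K$. Let
$$G:=K[T\cup F]\ ,\qquad G_0:=\{x\in G\ :\ x|_T\in K_F[S]+K_F[T\setminus S]\}\ .$$
Then $V:=G/G_0$ has dimension $\lambda_{K_F}(S)=\kappa$. We have $G\cap R_t\subseteq G_0$,
so comparing codimensions gives $G\cap R_t=G_0$ and $G+R_t=K$. Hence the quotient map
$G\to V$ extends uniquely to a linear map $\sigma_t:K\to V$ with kernel $R_t$.

Let $t\in U$. Write $x\in K$ as $x'+x''$ with $x'\in G$ and $x''\in R_{t-1}$, so that
$x''_t=x_t$. If $x_t=0$, then $x''\in R_t$ and $\sigma_t(x)=\sigma_{t-1}(x)$. So there is
$w_t\in V$ with $\sigma_t(x)=\sigma_{t-1}(x)+x_tw_t$ for all $x\in K$. Taking $x_t\neq0$
instead, we see that $K[E\setminus Z_{t-1}]$ contains a vector that is nonzero at $t$.
These vectors form a triangular system, so $x\mapsto x|_U$ maps $K$ onto $\F^U$.

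Let $t\in F$. Contracting $t$ preserves $\kappa$ and is injective on $K$. Evaluating
$\lambda$ at $Z_{t-1}$ in the contraction gives
$$\dim K-\dim K[Z_t]-\dim K[E\setminus Z_{t-1}]\ \geq\ \kappa\ .$$
Since $Z_{t-1}$ and $Z_t$ are tight, $K[Z_t]=K[Z_{t-1}]$ and
$K[E\setminus Z_{t-1}]=K[E\setminus Z_t]$. So $R_t=R_{t-1}$, and coordinate $t$ vanishes
on this space. Hence $\sigma_t=\sigma_{t-1}$, and $x_t=\varphi_t(\sigma_t(x))$ for some
linear form $\varphi_t$ on $V$.

This defines a word. Each $x\in K$ gives the run $(\sigma_0(x),x|_U)$, which has readings
$x|_F$ and ends at $\sigma_\nu(x)$. Every run arises in this way, because $x\mapsto x|_U$
is onto and $\sigma_0$ maps its kernel $G$ onto $V$.

\step{The hypotheses.}
If (a) fails, then some coordinate $j\in F$ is a combination on $K$ of the other
coordinates in $F$, and $K_{U+j}=K_U$. If (c) fails at $i$, then $K_{U-i}=K_U$.
Both contradict the uniqueness of $U$.

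For (b), let $x\in K$ give a silent run that starts and ends at zero. Then
$x\in R_0\cap R_\nu$, so the parts of $x$ on $S$ and on $T\setminus S$ lie in $K$.
Hence so does its part on $U$. If $x_i\neq0$ for some $i\in U$, then again
$K_{U-i}=K_U$. So a silent run is determined by its start and end, which proves (b).

For (d), choose $D\subseteq S$ such that restriction $K[S]\to\F^D$ is bijective.
The vectors of $K$ vanishing on $D$ still give all runs, and $\sigma_0$ identifies their
restrictions to $S$ with $V$. Delete $D$, keep $\kappa$ coordinates of $S\setminus D$
that determine these restrictions, and contract the rest of $T$. The resulting minor
consists of all triples $(v,x,y)$ of a run and its readings, with $v$ written in a
certain basis of $V$. Let $(v,x)$ be a basic run from a member of this basis. A triple
supported within $\supp(v,x,y)$ becomes $(0,x',y')$ after subtracting a multiple of
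$(v,x,y)$, and then $x'=0$ because the run is basic. So $\supp(v,x,y)$ is a circuit, and
different basic runs from $v$ give different circuits. This proves (d).

Lemma \ref{Word} now gives $|Q'\triangle Y|=\nu=O(|T|\Lambda^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
Let $K$ be the kernel of the matrix. Let $\Lambda$ be the larger of $\lceil\log N\rceil$
and a sufficiently large absolute constant, and put $\tau:=\Lambda^7$. Suppose that the
branch-width exceeds $\tau$, and let $T$ be the set of size $\tau$ given by the theorem
of Oum and Seymour. Call $S\subseteq T$ {\em balanced} if $\tau/3\leq|S|\leq2\tau/3$.

We choose minors $P_1,P_2,\ldots\subseteq\F^T$ of $K$ in rounds, and write
$f_r:=\sum_{i\leq r}\lambda_{P_i}$. If some balanced $S$ has $f_r(S)\leq\tau/24$, we
choose $P_{r+1}=K_Y$ with $\lambda_{K_Y}(S)=\kappa_K(S)\geq\tau/3$. Otherwise we stop.
The particular choice of $Y$ is specified below.

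\step{There are at most $12\log\tau$ rounds.}
A nonnegative symmetric submodular function $f$ satisfies
\begin{equation}\label{Sub}
f(Z\triangle Z')\leq f(Z)+f(Z')\ ,\qquad f(Z\cap S)+f(Z\setminus S)\leq f(Z)+2f(S)\ .
\end{equation}
The first follows from $f(Z\setminus Z')+f(Z'\setminus Z)\leq f(Z)+f(Z')$. The second
follows from submodularity for $Z,S$ and the first inequality for $Z\cup S,S$.

For a partition $\PP$ of $T$, let $H(\PP):=\sum_{B\in\PP}|B|\log(\tau/|B|)$, and let
$f(\PP)$ be the expected value of $f$ on a uniformly random union of parts. Put
$$\Phi_r\ :=\ \max_{\PP}\ \big(H(\PP)-f_r(\PP)\big)\ .$$
Then $\Phi_0=\tau\log\tau$, and the partition with one part shows $\Phi_r\geq0$.

Consider round $r+1$ with its set $S$, and write $\lambda:=\lambda_{P_{r+1}}$.
Let $\PP$ attain $\Phi_{r+1}$, let $\PP'$ be obtained by splitting its parts along $S$,
and put $\mu:=\sum_{B\in\PP}\min\{|B\cap S|,|B\setminus S|\}$. The binary entropy of $p$
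is at least $2\min\{p,1-p\}$, so $H(\PP')\geq H(\PP)+2\mu$. Let $Z,Z'$ be independent
random unions of parts of $\PP$. Then $(Z\cap S)\cup(Z'\setminus S)$ is a uniformly
random union of parts of $\PP'$, so (\ref{Sub}) gives $f_r(\PP')\leq f_r(\PP)+\tau/12$.

Some union $S'$ of parts of $\PP$ has $|S\triangle S'|=\mu$. As $Z\triangle S'$ is
distributed like $Z$, (\ref{Sub}) gives $\lambda(S')\leq2\lambda(\PP)$. Hence
$\tau/3\leq\lambda(S)\leq2\lambda(\PP)+\mu$. Altogether,
$$\Phi_r\ \geq\ H(\PP')-f_r(\PP')\ \geq\ \Phi_{r+1}+\lambda(\PP)+2\mu-\frac{\tau}{12}
\ \geq\ \Phi_{r+1}+\frac{\tau}{12}\ ,$$
which bounds the number of rounds.

\step{The minors can be kept inside a small minor.}
Let $\beta=O(\tau\Lambda^2)$ be the bound in Lemma \ref{Reroute}. We maintain sets
$Q_1,\dots,Q_r$ with $P_i=K_{Q_i}$ that agree outside a set $R\subseteq E\setminus T$ of
size at most $r^2\beta$. In the first round take any admissible $Y$ as $Q_1$, and
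$R:=\emptyset$.

In round $r+1$, remove elements outside $T\cup R$ one at a time, in the way that the
$Q_i$ all prescribe, as long as some such removal preserves $\kappa_K(S)$. Let $K'$ be
the result, and let $I$ be the set of its elements outside $T\cup R$. Each $P_i$ is a
minor of $K'$. Every set $Y$ attaining $\kappa_{K'}(S)$ treats each element of $I$ in the
way opposite to the $Q_i$, since otherwise that element could still be removed.
So all such sets $Y$ agree outside $R$.

Apply Lemma \ref{Reroute} in $K'$ to each $P_i$, obtaining sets $Q'_i$ and $Y_i$.
Then $Q'_1,\dots,Q'_r,Y_1$ agree outside $R\cup\bigcup_i(Q'_i\triangle Y_i)$, a set of
size at most $r^2\beta+r\beta$. Adding to each of them the elements contracted in forming
$K'$ gives the new sets $Q_1,\dots,Q_{r+1}$, and we put $P_{r+1}:=K_{Q_{r+1}}$.

\step{Conclusion.}
Suppose the process stops after $r$ rounds. Remove all elements outside $T\cup R$ as the
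$Q_i$ prescribe. The resulting minor $K^*$ has $O(\tau\Lambda^2\log^2\tau)$ elements, and
every $P_i$ is a minor of it. Each branch-decomposition of $K^*$ has an edge with a side
$Z$ such that $Z\cap T$ is balanced, and
$$\lambda_{K^*}(Z)\ \geq\ \max_i\lambda_{P_i}(Z\cap T)\ \geq\ \frac{f_r(Z\cap T)}{r}
\ >\ \frac{\tau}{288\log\tau}\ .$$
So $K^*$ has branch-width $\Omega(\Lambda^7/\log\Lambda)$. By Lemma \ref{Sublinear} it
has branch-width $O(\Lambda^{20/3}\log^{4/3}\Lambda)$. For large $\Lambda$ this is a
contradiction.
\end{proof}

\section{Applications}

We return to the set $X$ in (\ref{Set}) and put $N:=2+|\G(A)|$. Let $M\geq2$ bound $n$,
the absolute values of the entries of $A$, and the differences $u_i-l_i$.
Dynamic programming over a branch-decomposition of $A$ is due to Cunningham and Geelen
\cite{CG}. Together with Theorem \ref{Main} it gives the following, where the Graver
basis need not even be known.

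\begin{corollary}\label{DP}
Let $f_i:\{l_i,\dots,u_i\}\to\{-M,\dots,M\}^k$ be arbitrary functions. In time
$M^{O(k+\log^7N)}$ times a polynomial in the input length, one can list all values of
$\sum_if_i(x_i)$ on $X$, each with the number of points attaining it and one such point.
\end{corollary}

\begin{proof}
Translate so that $l=0$. The algorithm of \cite{OS} finds a branch-decomposition of width
at most $3w+1$, where $w$ is the branch-width, in time $2^{O(w)}$ times a polynomial.
By Theorem \ref{Main}, $w=O(\log^7N)$. Root the tree by subdividing an edge.

At a node with leaf set $S$, call $z$ a {\em state} if $z=A_Sx_S$ for an integer $x_S$
within the bounds and $b-z$ lies in the column space of $A_{\bar S}$. The states lie in
an affine space of dimension $\lambda(S)$ and have integer entries of absolute value at
most $M^3$. So there are at most $(2M^3+1)^{3w+1}$ of them. For each state $z$ and each
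of the at most $(2M^2+1)^k$ possible values $y$, record the number of $x_S$ with
$A_Sx_S=z$ and $\sum_{i\in S}f_i(x_i)=y$, and one of them. If $x_S$ gives a state, then
so do its restrictions to the two children. Hence the table of a node is obtained by
combining pairs of entries of its children. At the root the only possible state is $b$.
\end{proof}

In particular, with $\G(A)$ given and all data unary, one can count the points of $X$
and minimize any separable function over $X$ in quasi-polynomial time.

\begin{proof}[Proof of Theorem \ref{Robust}]
Hardness for binary data is proved in \cite{Robust}. Hardness for variable $k$ is
standard, compare \cite{KY}. Take $A=0$, so that $\G(A)$ consists of the unit vectors and
their negatives, with one variable fixed to $1$ and the others in $\{0,1\}$. For each
clause of a 3-CNF formula take the cost equal to one minus its number of true literals.
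The optimum is at most zero exactly when the formula is satisfiable.

For the algorithm, we first shrink the bounds by the proximity argument of \cite{CGST}.
Write the problem as
$$\min\{z\ :\ Ax=b,\ \ c^jx+s_j=z\ \ (j=1,\dots,k),\ \ l\leq x\leq u,\ \ s\geq0\}$$
over integer $(x,s,z)$, and let $\hat A$ be the matrix of its equations.

Let $g=(x,s,z)$ be a primitive integer vector in $\ker\hat A$ supported on a circuit.
The vectors of $\ker A$ supported in $\supp(x)$ have a basis consisting of, say, $q$
elements of $\G(A)$. Let $a$ be the number of nonzero entries of $(s,z)$. In the
corresponding $q+a$ coordinates, $g$ spans the kernel of an integer matrix with $k$ rows
and entries of absolute value at most $L^3$. So $q+a\leq k+1$, and Cramer's rule gives
$\|g\|_\infty=L^{O(k)}$.

Solve the linear relaxation. If it is infeasible, then $X$ is empty. Otherwise let
$\bar p$ be an optimal solution. If $X$ is nonempty, let $p$ be an optimal integer
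solution. Write $p-\bar p=\sum_i\alpha_ig_i$ with $\alpha_i>0$, using at most $n+k+1$
vectors $g_i$ as above, all conforming in sign to $p-\bar p$. Each $g_i$ is a feasible
direction at $\bar p$, so its last coordinate is nonnegative. Hence
$p-\sum_i\lfloor\alpha_i\rfloor g_i$ is also an optimal integer solution, and it lies
within distance $L^{O(k)}$ of $\bar p$.

We may therefore replace $l,u$ by bounds around $\bar p$ with $u_i-l_i=L^{O(k)}$. Apply
Corollary \ref{DP} with $f_i(x_i):=(x_i-l_i)(c^1_i,\dots,c^k_i)$, $M=L^{O(k)}$ and
$N\leq L+2$. This yields all vectors $(c^1x,\dots,c^kx)$ attained within the new bounds,
and we select one whose largest entry is least. For fixed $k$ the time is
$2^{O(\log^8L)}$.
\end{proof}

The quasi-polynomial time in Corollary \ref{DP} cannot be made polynomial under the
Exponential Time Hypothesis, even for $k=1$.

\begin{proposition}\label{ETH}
Under the Exponential Time Hypothesis, no algorithm minimizes an arbitrary separable
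function over $X$ in time $L^{o(\log L)}$, even when $\G(A)$ is given and all data are
unary.
\end{proposition}

\begin{proof}
The hypothesis excludes time $2^{o(q)}$ for 3-coloring a graph on $q$ vertices
\cite{IPZ}. Split the vertices into $p:=\lceil\sqrt q\,\rceil$ groups of size at most
$p$. Number the pairs consisting of a group and a proper 3-coloring of it by integers
$s\in\{1,\dots,D\}$, where $D:=p3^p$, and give pair $s$ the code $a_s:=s+2Ds^2$.
For $s\neq t$, the difference $a_s-a_t$ determines $s-t$ by reduction modulo $2D$,
and then determines $s+t$.

Take variables $x_i$ and $x_{ij}$, for $i,j\in\{1,\dots,p\}$ with $i<j$, with bounds
$\pm3D^3$ and equations $x_{ij}=x_i-x_j$. Let $x_i$ cost $0$ if it is the code of a
coloring of group $i$. Let $x_{ij}$ cost $0$ if it is the difference of the codes of
compatible colorings of groups $i$ and $j$. All other values cost $1$. The minimum is
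zero exactly when the graph is 3-colorable.

Decomposing $(x_1,\dots,x_p)$ into its level sets shows that $\G(A)$ consists of the
$2(2^p-1)$ nonzero kernel vectors with $\pm(x_1,\dots,x_p)\in\{0,1\}^p$.
Thus $L=2^{O(p)}$ and $L^{o(\log L)}=2^{o(q)}$.
\end{proof}

The matrix in this proof represents the bond matroid of the complete graph $K_{p+1}$,
which has branch-width $\Omega(p)$. So the bound in Theorem \ref{Main} cannot be lowered
below order $\log N$.

Finally, Theorem \ref{Main} gives unconditional limits on what can be modeled with a
small Graver basis, even with auxiliary variables.

\begin{corollary}\label{Matching}
The convex hull of $X$ is a linear image of a polytope with $M^{O(\log^7N)}$ facets.
Consequently, if $q$ is even, $M=q^{O(1)}$, and a linear map takes $X$ onto the set of
incidence vectors of the perfect matchings of $K_q$, then
$|\G(A)|\geq2^{\Omega((q/\log q)^{1/7})}$.
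\end{corollary}

\begin{proof}
We turn the dynamic program of Corollary \ref{DP} into a linear program, as in
\cite{MRC}. At each leaf, take a nonnegative weight for each value of its variable that
gives a state. At each other node, take one for each pair of states of the children whose
sum is a state. Require total weight one at the root. For each state of a nonroot node,
require the weight producing it to equal the weight using it at the parent.

Every point of $X$ gives a solution. Conversely, given a solution, sampling from the root
downward according to the weights yields a random point of $X$ whose coordinates are
distributed according to the leaf weights. So the weighted means at the leaves map this
polytope onto the convex hull of $X$. The second statement follows because every polytope
that projects onto the perfect matching polytope of $K_q$ has $2^{\Omega(q)}$ facets
\cite{Rothvoss}.
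\end{proof}

Three questions remain open. We do not know whether the exponent $7$ in
Theorem \ref{Main} can be lowered to $1$. Proposition \ref{ETH} uses nonconvex costs, so
it does not exclude a polynomial algorithm for the first entry of Theorem \ref{Robust}.
We also have not determined the unary complexity of the other NP-hard problem of
\cite{Robust}, namely $\max_C\min_X$ over an integer box $C$.

\end{document}
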